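\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.} }
\newcommand{\fin}{\hspace*{\fill}$\blacksquare$}

\title{\bf Exact risk and a sharp selection threshold in a regression
with linearly many random change-points}
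\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a linear regression with $p$ standard Gaussian regressors whose
coefficients follow independent copies of a bounded stationary Markov process.
The number of change-points may be proportional to the sample size $n$, so that a
typical segment holds only a few observations. The sample starts with a break-free
phase whose length is a large multiple of $p$. Letting $p\to\infty$ and then
$n/p\to\infty$, we find the exact Bayes risk under Gaussian errors, for all but
countably many sampling rates, and we attain it to any fixed accuracy in $O(np)$
operations. Thus this model has no computational gap, in contrast with what is
conjectured for sparse regression without breaks. Suppose in particular that the
coefficients are redrawn at Poisson times from a spike-and-slab law with a regular
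slab, producing $K$ change-points and $Q$ new nonzero values. As the noise tends to
zero, estimation and variable selection have a sharp threshold at $n=2K+Q$. Above
it, the risk is that of least squares with $2K+Q$ parameters and the proportion of
selection errors vanishes. Below it, both errors stay bounded away from zero for
every method.
\end{abstract}

\section{Introduction}

In a regression with change-points the coefficients jump at unknown times, and the
set of relevant variables may jump with them. We consider the retrospective problem
with many regressors: given the whole sample, one has to estimate the coefficients
and to decide which variables are active at each time.

\citet{Ciuperca} proposed to fit a LASSO-type or adaptive LASSO estimator on every
segment. Her central question was whether having to estimate the breaks spoils the
selection and the estimation of the coefficients. With a fixed number of regressors
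and of breaks, and segments of length at least $n^{3/4}$, her answer is that the
oracle properties of \citet{Zou} persist. Segmentwise LASSO methods were later
carried to high dimension by \citet{Lee}, \citet{Leonardi}, \citet{Rinaldo} and
\citet{Xu}. There each segment must be longer than its number of active variables,
by at least a logarithmic factor. \citet{Gao}, \citet{CKL} and \citet{ChoLi} relax
the sparsity assumptions, but the segment lengths still diverge. When $n$ and $p$
are proportional, \citet{ALV} and \citet{AV} give exact asymptotics for particular
estimators and a bounded number of breaks. \citet{Ziniel} use message passing for
sparse signals with Markov dynamics and assess it numerically.

We ask how frequent the breaks can become before estimation and selection are
impossible, and whether a fast method can reach that point. Each coefficient will
have its own random breaks. Their total number is proportional to $n$, while the
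number of active variables is proportional to $p$, so no segment can be treated on
its own. The regressors are standard Gaussian, the coefficient paths are independent
stationary Markov processes, and a break-free phase of length a large multiple of $p$
precedes the sample. We let $p\to\infty$ and then $n/p\to\infty$. Lower bounds are for
Gaussian errors; upper bounds need only a finite variance.

The first result is that the Bayes risk is determined by the global minimizer of an
explicit function of one variable, whenever that minimizer is unique, and that it is
attained to any fixed accuracy in $O(np)$ operations. Without breaks, the Bayes risk
is also given by the global minimizer of such a function \citep{Reeves,Barbier}. But
message passing may then stop at a local minimizer \citep{Krzakala}, no first-order
method with a bounded number of steps does better \citep{CMW}, and the gap is
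conjectured to hold for all efficient methods. Asynchronous breaks remove this gap.

The second result concerns coefficients redrawn at Poisson times from a
spike-and-slab law. Let $K$ be the number of change-points and $Q$ the number of new
nonzero values. For small noise variance $\sigma^2$, the optimal risk is equivalent to
\begin{equation}\label{intro}
\sigma^2\,\frac{2K+Q}{n-(2K+Q)}
\end{equation}
if $(2K+Q)/n$ has a limit below one, and the proportion of selection errors tends to
zero. If the limit is above one, both errors stay bounded away from zero. So about
three observations per change-point suffice, and there is no logarithmic price for
selecting the variables, however small the proportion of active ones.

The mechanism behind the first result is threshold saturation, discovered in coding
by \citet{Kudekar} and brought to compressed sensing by \citet{Krzakala} and
\citet{DJM}. In those works the design matrix is built to produce it. Here the design
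has independent, identically distributed entries, and the coupling comes from the
overlapping lifetimes of the coefficient values. Our proof slides a compactly supported
solution along the time axis, an idea familiar from reaction-diffusion equations
\citep{Aronson}. The lower bound is an area argument, in the spirit of
\citet{Measson} and \citet{Barbier}. The form of (\ref{intro}) parallels the noise
sensitivity of \citet{WuVerdu} for a model without breaks, and the factor two per break
is visible in the smoothing error of a scalar telegraph signal \citep{Yao85}.

Section 2 gives the model and the assumptions. Section 3 defines the estimator, finds
its risk and proves that it is optimal. Section 4 deals with Poisson change-points and
variable selection. All proofs are in the Appendix.

\section{Model}

Fix a sampling rate $\delta>0$, a horizon $T>0$ and a number $\delta_0>0$. With $[x]$
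the integer part, put $n=[\delta Tp]$ and $n_0=[\delta_0p]$. We observe the data
$\cD=(\bX_i,Y_i)_{-n_0<i\le n}$, where
\begin{equation}\label{model}
Y_i=p^{-1/2}\,\bX_i'\bphi(t_i)+\varepsilon_i,\qquad t_i=\frac{\max(i,0)}{\delta p},
\end{equation}
and $\bphi(t)=(\phi_1(t),\dots,\phi_p(t))'$. A change-point is a jump time of $\bphi$.
The observations with $i\le0$ form the \emph{initial phase}, which has no break and
whose coefficient $\bphi(0)$ is unknown. We assume the following.

\medskip\noindent
{\bf (H1)} $\phi_1,\dots,\phi_p$ are independent copies of a stationary Markov process
$(\xi(t))_{t\in\R}$ with values in $[-1,1]$ and right-continuous paths. Its law does not
depend on $p$.

\smallskip\noindent
{\bf (H2)} The $\bX_i$ are independent $\mathcal N(0,I_p)$ vectors, independent of $\bphi$.

\smallskip\noindent
{\bf (H3)} The $\varepsilon_i$ are i.i.d., independent of $\bphi$ and of the $\bX_i$, with
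mean $0$ and variance $\sigma^2\in(0,\infty)$.

\medskip
If $\xi$ jumps at mean rate $b$, then two consecutive change-points are on average
$\delta/b$ observations apart, whatever $p$ is. Several may fall between two consecutive
observations. The risk of an estimator is its excess prediction error, averaged over time:
\[
R(\hat\bphi)=\frac1{pT}\int_0^T\E\|\hat\bphi(t)-\bphi(t)\|^2dt .
\]
The Bayes risk $R^*$ is the infimum of $R$ over all estimators, which may use the laws
of $\xi$ and $\varepsilon_i$. We always let $p\to\infty$ first and $T\to\infty$ afterwards.
The number $\delta_0$ will not depend on $T$, so the initial phase is a vanishing fraction
of the sample.

We write $\mmse(Z\mid\cG)=\E(Z-\E[Z\mid\cG])^2$, and $I(\cdot\,;\cdot)$ for mutual
information. The letters $N,N_k$ denote independent standard normal variables, independent
of everything else, and $C$ denotes a positive constant that may change from line to line.
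By (H1),
\[
\omega(\eta):=\sup_{|t|\le\eta}\E(\xi(t)-\xi(0))^2\longrightarrow0\qquad(\eta\to0).
\]

\section{Message passing estimator}

\subsection{Notations}

The risk will be expressed through a problem with a single coefficient. Let $U^s$ be the
observation $dU^s=\sqrt s\,\xi(t)\,dt+dW$ on the whole line, with $W$ a Brownian motion
independent of $\xi$. Define
\[
m(s)=\mmse(\xi(0)\mid U^s),\qquad
\chi_\delta(s)=\sigma^2s-\delta-\delta\log\frac{\sigma^2s}{\delta},\qquad
\Phi(s)=\int_0^sm(u)\,du+\chi_\delta(s).
\]
Let $s_-\le s_+$ be the smallest and the largest global minimizer of $\Phi$ on $(0,\infty)$.

For the lower bound we also need the estimator when extra data are available. For a bounded
Borel vector-valued function $\psi$, let $dV=\psi(\xi(t))\,dt+dW'$, with a new Brownian motion
$W'$. \emph{Side information $\psi$} means that such a process $V_j$ is observed on $[0,T]$
for each $\phi_j$, with independent noises. Put
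\[
m_\psi(s)=\mmse(\xi(0)\mid U^s,V),\qquad
\Phi_{\delta,\psi}(s)=\int_0^sm_\psi+\chi_\delta(s),\qquad
G(\delta,\psi)=\min_{s>0}\Phi_{\delta,\psi}(s).
\]
Let $\cE(\delta,\psi)$ be the value of $m_\psi$ at the smallest minimizer. Model (\ref{model})
is the case $\psi=0$, in which $V$ is ignored and $\cE(\delta,0)=m(s_-)$. Finally, put
$\psi_h(x)=(\psi(x),\sqrt h\,x)$, so that $m_{\psi_h}(s)=m_\psi(s+h)$.

\medskip
We now define the estimator, a version of approximate message passing \citep{DMM}. Take a
step $\eta$ that is a negative power of two. Let $B_k=((k-1)\eta,k\eta]$ for $k\in\mathbb Z$,
and $L=[T/\eta]$. We use the blocks $k\in\{*,1,\dots,L\}$, where $*$ stands for the initial
phase. Set
\[
\theta_k=\frac1\eta\int_{B_k}\xi(t)\,dt,\quad \delta_k=\delta\eta\quad(k\in\mathbb Z),
\qquad \theta_*=\xi(0),\quad\delta_*=\delta_0 .
\]
Let $v_k$ be the increment of $V$ over $B_k$ and $v=(v_1,\dots,v_L)$. Write $\bth_k\in\R^p$
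and $v^{(j)}$ for the same quantities formed from $\bphi$ and $V_j$.

Starting from $f^0=0$, define numbers $e_k^r$, random vectors $\bar u^r$ and functions $f^r$ by
\begin{equation}\label{SE}
\begin{gathered}
e_k^r=\frac1\eta\int_{B_k}\E\big(\xi(t)-f_k^r(\bar u^r,v)\big)^2dt\quad(1\le k\le L),\qquad
e_*^r=\E\big(\xi(0)-f_*^r(\bar u^r,v)\big)^2,\\
\bar u_k^{r+1}=\theta_k+\Big(\frac{\sigma^2+e_k^r}{\delta_k}\Big)^{1/2}N_k,\qquad
f_k^{r+1}(\bar u^{r+1},v)=\E[\theta_k\mid\bar u^{r+1},v].
\end{gathered}
\end{equation}
None of these depends on $p$. The $f_k^r$ are posterior means for bounded signals in Gaussian
noise. Hence they take values in $[-1,1]$ and are smooth with bounded derivatives. Put
$c_k^r=\delta_k^{-1}\E[\partial_{u_k}f_k^r(\bar u^r,v)]$.

Let $\bY_k$ be the vector of responses in block $k$, and $A_k$ the matrix with the corresponding
rows $p^{-1/2}\bX_i'$. Starting from $\hat\bth_k^0=0$ and $\mathbf z_k^{-1}=0$, compute
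\begin{equation}\label{AMP}
\mathbf z_k^r=\bY_k-A_k\hat\bth_k^r+c_k^r\mathbf z_k^{r-1},\qquad
\mathbf u_k^{r+1}=\hat\bth_k^r+\delta_k^{-1}A_k'\mathbf z_k^r,\qquad
\hat\theta_{k,j}^{r+1}=f_k^{r+1}\big((u_{l,j}^{r+1})_l,v^{(j)}\big).
\end{equation}
The estimator is $\hat\bphi(t)=\hat\bth_k^L$ for $t\in B_k$, $1\le k\le L$, and $0$ elsewhere.
Each iteration takes a corrected gradient step in every block and then solves $p$ separate
univariate smoothing problems.

\subsection{Asymptotic behavior}

Assumptions (H1)--(H3) hold throughout this section. We start with the properties of
$\Phi_{\delta,\psi}$.

\begin{lemma}\label{L1}
(i) The minimizers of $\Phi_{\delta,\psi}$ form a nonempty compact subset of
$[\delta/(\sigma^2+1),\delta/\sigma^2]$. At each minimizer $s$, the function $m_\psi$ is
continuous and $m_\psi(s)=\delta/s-\sigma^2$.\\
(ii) We have $s_-=s_+$ for all but countably many $\delta$. The function $\cE(\cdot,0)$ is
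nonincreasing, and $G(\delta,0)=\int_0^\delta\log(1+\cE(x,0)/\sigma^2)\,dx$.\\
(iii) $G(\delta,\psi)=\lim_{H\to\infty}\int_0^H\big(m_\psi(h)-\cE(\delta,\psi_h)\big)\,dh$.
\end{lemma}

The next lemma says that (\ref{SE}) describes the algorithm, although each block may contain
a number of breaks proportional to $p$. In Lemmas \ref{L2} and \ref{L4} the sampling times in
$(0,T]$ may be any deterministic points such that every interval $J\subset(0,T]$ contains
$(\delta|J|+o(1))p$ of them.

\begin{lemma}\label{L2}
For $r\ge1$ and every block $k$,
$\lim_{p\to\infty}p^{-1}\E\|\hat\bth_k^r-\bth_k\|^2=\mmse(\theta_k\mid\bar u^r,v)\le e_k^r$.
\end{lemma}

It remains to show that (\ref{SE}) is not trapped at a local minimizer of $\Phi$. For
$w\in(0,\infty)^M$ put
\[
\mu_k(w)=\mmse\big(\theta_k\mid\theta_l+(\eta w_l)^{-1/2}N_l,\ v_l,\ 1\le l\le M\big).
\]
We first find a window that sustains the optimal accuracy at some point, with no help from
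outside and with a slightly smaller sampling rate.

\begin{lemma}\label{L3}
For every $\epsilon>0$ there is $\delta'\in(\delta/2,\delta)$ with the following property. For
every small enough step $\eta$ there exist $M$ and $w\in(0,\infty)^M$ such that
\[
w_k=\frac{\delta'}{\sigma^2+\mu_k(w)}\quad(1\le k\le M),\qquad
\frac{\delta}{\max_kw_k}-\sigma^2\le\cE(\delta,\psi)+\epsilon .
\]
\end{lemma}

The surplus $\delta-\delta'$ is enough to move this window one block forward at each iteration.
The initial phase sets it in motion.

\begin{lemma}\label{L4}
For all $\delta,\psi$ and $\epsilon>0$ there exist $\eta$, $\bar\delta_0$ and $T_1$ such that, for
$\delta_0\ge\bar\delta_0$ and $T>T_1$,
\[
\limsup_{p\to\infty}\ \sup_{0<t\le T-T_1}p^{-1}\E\|\hat\bphi(t)-\bphi(t)\|^2
\le\cE(\delta,\psi)+\epsilon .
\]
\end{lemma}

\begin{theorem}\label{T1}
Assume (H1)--(H3). For every $\epsilon>0$ there exist $\bar\delta_0$ and $\bar T$ such that, for
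$\delta_0\ge\bar\delta_0$ and $T\ge\bar T$, the estimator (\ref{AMP}), with no side information, a
suitable step and tabulated functions $f^r$, satisfies
\[
\limsup_{p\to\infty}R(\hat\bphi)\le m(s_-)+\epsilon .
\]
It is computed in $O(np)$ arithmetic operations. The constant depends on $\epsilon$, $T$, $\delta$,
$\delta_0$, $\sigma$ and the law of $\xi$, but not on $p$.
\end{theorem}

\begin{corollary}\label{C1}
Under (H1)--(H3), the risk bound of Theorem \ref{T1} also holds for a single estimator that uses
neither $\epsilon$, nor $\sigma$, nor the law of $\xi$, and takes $np(\log p)^{O(1)}$ operations.
\end{corollary}

\subsection{Optimality}

We state the lower bound for any function of the coefficients, so as to cover variable selection.
For a Borel function $g:[-1,1]\to[-1,1]$, let
\[
R_g^*=\frac1{pT}\sum_{j=1}^p\int_0^T\mmse\big(g(\phi_j(t))\mid\cD\big)\,dt,\qquad
m^g(s,a)=\mmse\big(g(\xi(0))\mid U^s,V\big),
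\]
where $V$ corresponds to $\psi=\sqrt a\,g$. The function $m^g$ is nonincreasing in both arguments.

\begin{theorem}\label{T2}
Assume (H1)--(H3) with Gaussian errors. For every $g$, $\delta_0>0$ and $\epsilon>0$,
\[
\liminf_{T\to\infty}\liminf_{p\to\infty}R_g^*\ge m^g(s_++\epsilon,\epsilon).
\]
In particular, $\liminf_{T\to\infty}\liminf_{p\to\infty}R^*\ge m(s_+)$.
\end{theorem}

Theorems \ref{T1} and \ref{T2} and Lemma \ref{L1}(ii) give at once the exact risk.

\begin{corollary}\label{C2}
Assume (H1)--(H3) with Gaussian errors. For all but countably many $\delta$, the function $\Phi$ has a
unique global minimizer $s^\circ$ and
\[
\lim_{\delta_0\to\infty}\lim_{T\to\infty}\lim_{p\to\infty}R^*=m(s^\circ)=\frac\delta{s^\circ}-\sigma^2,
\]
where the two inner limits may be read as upper or as lower limits. In the same limits, this value is
attained within any $\epsilon>0$ in $O(np)$ operations.
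\end{corollary}

\section{Variable selection under Poisson change-points}

\subsection{Notations}

We now take the step-function model of \citet{Yao84}, with an atom at zero so that variables enter
and leave the regression.

\medskip\noindent
{\bf (H4)} The process $\xi$ of (H1) is constant between the times of a Poisson process of rate one.
Its values on these intervals are independent draws from a fixed law. A draw equals $0$ with
probability $1-\rho$ and otherwise has density $\pi$, where $0<\rho\le1$. The density $\pi$ vanishes
outside $[-1,1]$, is absolutely continuous on $\R$, and has finite Fisher information $\mathcal J$.

\medskip
Let $K$ be the number of change-points in $(0,T]$ and $Q$ the number of nonzero values drawn in
$(0,T]$. A Poisson time is a change-point unless the old and the new value are both zero. Put
\[
b=1-(1-\rho)^2,\qquad d=2b+\rho=5\rho-2\rho^2 .
\]
By the law of large numbers, $K/n\to b/\delta$, $Q/n\to\rho/\delta$ and $(2K+Q)/n\to d/\delta$ in
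probability.

A selection rule is a family of statistics $\hat a_j(t)\in\{0,1\}$. Its error is the expected
proportion of wrong decisions,
\[
S(\hat a)=\frac1{pT}\sum_{j=1}^p\int_0^T\Pp\big(\hat a_j(t)\ne1_{\{\phi_j(t)\ne0\}}\big)\,dt .
\]

\subsection{Asymptotic behavior}

The following lemma identifies $d$ as the number of degrees of freedom of $\xi$ per unit time. Each
nonzero value contributes one and each change-point contributes two.

\begin{lemma}\label{L5}
Under (H4), $\int_0^sm(u)\,du-d\log s$ has a finite limit as $s\to\infty$.
\end{lemma}

\begin{theorem}\label{T3}
Assume (H1)--(H4).

(i) Let $\delta>d$ and $\epsilon>0$. For every small enough $\sigma$, and then all large enough $\delta_0$
and $T$, there is an estimator computed in $O(np)$ operations such that
\[
\limsup_{p\to\infty}R(\hat\bphi)\le(1+\epsilon)\frac{\sigma^2d}{\delta-d},\qquad
\limsup_{p\to\infty}S(\hat a)\le\epsilon,
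\]
where $\hat a_j(t)=1_{\{|\hat\phi_j(t)|>\sqrt\sigma\}}$. If the errors are Gaussian and $\sigma$ is small
enough, then for every $\delta_0$,
\[
\liminf_{T\to\infty}\liminf_{p\to\infty}R^*\ge(1-\epsilon)\frac{\sigma^2d}{\delta-d}.
\]

(ii) Let $\delta<d$ and let the errors be Gaussian. There is $c>0$, depending only on $\delta,\rho,\pi$,
such that for every $\sigma\in(0,1]$ and every $\delta_0$,
\[
\liminf_{T\to\infty}\liminf_{p\to\infty}R^*\ge c
\qquad\text{and, if }\rho<1,\qquad
\liminf_{T\to\infty}\liminf_{p\to\infty}\inf_{\hat a}S(\hat a)\ge c .
\]
\end{theorem}

\begin{remark}
Least squares with $k$ standard Gaussian regressors and $n$ observations has excess prediction risk
$\sigma^2k/(n-k-1)$. Part (i) is therefore an oracle property. To first order, the risk is that of a
known linear model with one parameter for each nonzero value and two for each change-point.
\end{remark}

\begin{remark}
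For $\rho=1$ the threshold is $n=3K$. For small $\rho$ it is close to $n=5Q$. In a noiseless regression
without breaks, $\ell_1$ minimization needs about $2\log(1/\rho)$ observations for each nonzero
coefficient \citep{DonohoTanner}.
\end{remark}

The last lemma shows that the obstacle overcome by Lemma \ref{L4} is real. Since $d\le5\rho$, its range
of $\delta$ contains values far above the threshold when $\rho$ is small.

\begin{lemma}\label{L6}
Under (H4) there are $c,\rho_0>0$, depending only on $\pi$, with the following property. If
$\rho\le\rho_0$ and $\delta\le c\rho\log(1/\rho)$, then the recursion (\ref{SE}), with $\psi=0$ and
without the block $*$, satisfies $e_k^r\ge2c\rho$ for all $k,r,\eta,T$ and $\sigma$.
\end{lemma}

\noindent{\it Conclusion.} In this model the frequency of breaks that a regression can bear is known
exactly, and a fast method reaches it. The results concern averages over random coefficient paths and
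an isotropic Gaussian design. They do not assert exact recovery of every break or of every active
variable. The limit in $\sigma$ is taken last, and we do not quantify $\bar\delta_0$ and $\bar T$.
Lemma \ref{L6} shows that our algorithm needs the initial phase. Whether every efficient method needs it
is open.

\section{Appendix}

We use three known facts.

\smallskip\noindent
{\bf (F1)} \citep{GSV}. Let $Z$ be bounded and let $(Z,\cG)$ be independent of $N$. The derivative of
$2I(Z;\sqrt sZ+N\mid\cG)$ in $s$ is $\mmse(Z\mid\sqrt sZ+N,\cG)$. The same holds for a bounded vector
process observed in white noise on $[0,T]$, with the error integrated over time and summed over components.

\smallskip\noindent
{\bf (F2)} Let a bounded stationary signal be observed through stationary channels on a finite window.
The mean square error, averaged over the window, is at least the error given observations on the whole
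line, and converges to it as the window grows. This follows from martingale convergence.

\smallskip\noindent
{\bf (F3)} State evolution (\citealp{BM,JM}; see \citealp{Tan} for the form with a matrix signal, and
\citealp{Gerbelot} for possibly singular covariances). Let $A$ have $p$ columns and independent
$\mathcal N(0,1/p)$ entries. Its rows fall into finitely many classes, and class $l$ has
$(\alpha_l+o(1))p$ rows, with $\alpha_l>0$. Independently of $A$ and of each other, let the $\varepsilon_i$
be i.i.d.\ with finite variance, and let the $(\vartheta_j,v^{(j)})$ be i.i.d.\ copies of a vector
$(\vartheta,v)$ of fixed dimension with all moments finite. Let $\Theta$ have rows $\vartheta_j'$ and put
$Z=A\Theta$. Let $f^r$ and $\gamma_l$ be vector-valued $C^1$ functions with bounded derivatives, with
$f^0=0$. They act row by row, and $\gamma$ means $\gamma_l$ on class $l$. Starting from $x^0=0$, let
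\[
u^{r+1}=A'\gamma(x^r,Z,\varepsilon)-f^r(u^r,v)D_r',\qquad
x^{r+1}=Af^{r+1}(u^{r+1},v)-\gamma(x^r,Z,\varepsilon)F_{r+1}' .
\]
The matrices $D_r$ and $F_r$ are defined recursively. Let $(\bar x^r,\bar Z)$ be centered Gaussian,
independent of $\varepsilon$, with the second moments of $(f^r(\tilde u^r,v),\vartheta)$. With $\gamma_l$
evaluated at $(\bar x^r,\bar Z,\varepsilon)$, put
\[
\tilde u^{r+1}=\sum_l\alpha_l\E[\partial_Z\gamma_l]\,\vartheta
+\mathcal N\Big(0,\sum_l\alpha_l\E[\gamma_l\gamma_l']\Big),\quad
D_r=\sum_l\alpha_l\E[\partial_x\gamma_l],\quad F_r=\E[\partial_uf^r(\tilde u^r,v)],
\]
the normal vector being independent of $(\vartheta,v)$. Then, for $r\ge1$ and every bounded Lipschitz
function $\varphi$, the mean $p^{-1}\sum_j\varphi(u_j^r,\vartheta_j,v^{(j)})$ converges in probability to
$\E\varphi(\tilde u^r,\vartheta,v)$.

\subsection{Proofs of lemmas}

\pf{Lemma \ref{L1}}
(i) The function $m_\psi$ is nonincreasing with values in $[0,1]$. The function $\chi_\delta$ is nonnegative,
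vanishes at $\delta/\sigma^2$, and tends to infinity at $0$ and at $\infty$. So the set of minimizers is
nonempty and compact. At a minimizer, the one-sided derivatives give
$m_\psi(s-)\le\delta/s-\sigma^2\le m_\psi(s+)$. Monotonicity forces equality, and the range follows.

(ii) The function
\[
\delta\longmapsto G(\delta,0)+\delta-\delta\log\delta
=\min_s\Big\{\int_0^sm+\sigma^2s-\delta\log(\sigma^2s)\Big\}
\]
is concave, and $-\log(\sigma^2s)$ is a supergradient for every minimizer $s$. Hence $s_-$ is nondecreasing
in $\delta$. Outside a countable set the function is differentiable, so $s_-=s_+$ and
$\partial_\delta G=\log(\delta/(\sigma^2s_-))=\log(1+\cE(\delta,0)/\sigma^2)$. Finally,
$0\le G(\delta,0)\le\Phi(\delta/\sigma^2)\le\delta/\sigma^2$, so $G(0+,0)=0$.

(iii) Let
\[
\Psi(h)=G(\delta,\psi_h)+\int_0^hm_\psi=\min_s\Big\{\int_0^{s+h}m_\psi+\chi_\delta(s)\Big\}.
\]
This function is Lipschitz. Where it is differentiable, its derivative equals the derivative in $h$ of the
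bracket at the smallest minimizer, which by (i) exists and is $\cE(\delta,\psi_h)$. The integral in (iii) is
therefore $G(\delta,\psi)-G(\delta,\psi_H)$. Taking $s=\delta/\sigma^2$ gives
$0\le G(\delta,\psi_H)\le\delta\,m(H)/\sigma^2$. Averaging $U^H$ over $B_1$ shows that
$m(H)\le\omega(\eta)+1/(\eta H)$ for every $\eta$, so $m(H)\to0$. \fin

\pf{Lemma \ref{L2}}
We keep the functions $f^r$ fixed and approximate the paths. Cut each of $B_1,\dots,B_L$ into $q$ equal
cells. Let $\vartheta$ list $\xi(0)$ and the values of $\xi$ at the right ends of the cells, and form
$\vartheta_j$ from $\phi_j$ in the same way. Let $A$ be the matrix obtained by stacking the $A_k$. The class
of a row is its cell, or $*$. For a row $i$ of class $l$, put $\tilde Y_i=Z_{il}+\varepsilon_i$. Then
$\E\|\bY-\tilde\bY\|^2\le n\,\omega(\eta/q)$.

For a class $l$ in block $k$, let $\gamma_l(x,Z,\varepsilon)$ be the vector indexed by the blocks whose $k$th
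entry is $(Z_l+\varepsilon-x_k)/\delta_k$ and whose other entries are zero. The $\alpha_l$ in block $k$ sum
to $\delta_k$, so $D_r$ is minus the identity. Setting $z_i^r=\tilde Y_i-x_{ik}^r$ turns the recursion of (F3)
into (\ref{AMP}), with $\tilde\bY$ in place of $\bY$ and $\tilde c_k^r=(F_r)_{kk}/\delta_k$ in place of
$c_k^r$. Call its estimates $\tilde\bth_k^r$.

Write $\operatorname{av}_k$ for the average over the classes of block $k$. By (F3),
$\tilde u_k^{r+1}$ is $\operatorname{av}_k\vartheta_l$ plus a centered normal variable with variance
\[
\delta_k^{-1}\Big(\sigma^2+\operatorname{av}_k\E\big(\vartheta_l-f_k^r(\tilde u^r,v)\big)^2\Big),
\]
and these normal variables are independent. Moreover,
$p^{-1}\E\sum_j(\tilde\theta_{k,j}^r-\operatorname{av}_k\vartheta_{jl})^2$ converges to
$\E(f_k^r(\tilde u^r,v)-\operatorname{av}_k\vartheta_l)^2$ as $p\to\infty$.

Now let $q\to\infty$. Since $\omega(\eta/q)\to0$ and $f^r$ is Lipschitz, induction on $r$ shows that
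$\tilde u^r\to\bar u^r$ in $L^2$, if the same $N_k$ are used. The last expectation thus tends to
$\mmse(\theta_k\mid\bar u^r,v)$. Also $\tilde c_k^r\to c_k^r$, because the derivatives of $f^r$ are bounded
and continuous.

It remains to compare the two runs. With probability tending to one, $\|A\|_{\rm op}\le C$ and
$\|\bY\|+\|\tilde\bY\|\le C\sqrt p$. On this event all iterates have norm at most $C\sqrt p$, and induction
on $r$ in (\ref{AMP}) gives
\begin{equation}\label{stab}
\|\hat\bth_k^r-\tilde\bth_k^r\|\le C\Big(\|\bY-\tilde\bY\|
+\sqrt p\max_{l,\ r'<r}|c_l^{r'}-\tilde c_l^{r'}|\Big).
\end{equation}
The constant depends on neither $p$ nor $q$. All estimates are bounded, so letting $p\to\infty$ and then
$q\to\infty$ proves the limit. The inequality follows from $e_*^r=\mmse(\theta_*\mid\bar u^r,v)$ and
\begin{equation}\label{split}
e_k^r=\mmse(\theta_k\mid\bar u^r,v)+\frac1\eta\int_{B_k}\E(\xi(t)-\theta_k)^2dt\qquad(1\le k\le L).
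\end{equation}
\fin

\pf{Lemma \ref{L3}}
Let $m_\eta(s)$ be the mean square error for $\theta_1$ given $\theta_l+(\eta s)^{-1/2}N_l$ and $v_l$ for all
$l\in\mathbb Z$. These data are equivalent to the increments of $(U^s,V)$ over the blocks. Along powers of two
they generate an increasing family of $\sigma$-fields, and $\theta_1\to\xi(0)$ in $L^2$. Hence
$m_\eta(s)\to m_\psi(s)$ as $\eta\to0$.

Let $\mathcal S=[\delta/(2\sigma^2+2),\delta/\sigma^2]$. By Lemma \ref{L1}(i) and compactness, there is
$\beta>0$ such that
\begin{equation}\label{near}
s\in\mathcal S,\quad\Phi_{\delta,\psi}(s)\le G(\delta,\psi)+3\beta
\quad\Longrightarrow\quad\delta/s-\sigma^2\le\cE(\delta,\psi)+\epsilon .
\end{equation}
Put $\tilde\Phi(s)=\int_0^sm_\eta+\chi_{\delta'}(s)$. Choose $\delta'$ with
$|\chi_{\delta'}-\chi_\delta|\le\beta/2$ on $\mathcal S$. By dominated convergence,
$|\tilde\Phi-\Phi_{\delta,\psi}|\le\beta$ on $\mathcal S$ for all small $\eta$.

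Define
\[
\mathcal I(w)=\frac2\eta\,I\Big((\theta_l)_{l=1}^M\,;\,(\sqrt{\eta w_l}\,\theta_l+N_l)_{l=1}^M\ \Big|\ v_1,\dots,v_M\Big).
\]
By (F1), $\partial_k\mathcal I=\mu_k$, which is continuous. Integrate along the path
$u\mapsto w\wedge u=(\min(w_l,u))_l$. Since $\mu_k(w\wedge u)\ge m_\eta(u)$,
\begin{equation}\label{layer}
\mathcal I(w)=\sum_{k=1}^M\int_0^{w_k}\mu_k(w\wedge u)\,du\ \ge\ \sum_{k=1}^M\int_0^{w_k}m_\eta(u)\,du .
\end{equation}
For constant profiles, (F2) gives $M^{-1}\mathcal I(s,\dots,s)\to\int_0^sm_\eta$ as $M\to\infty$.

Let $w$ minimize $\mathcal I(w)+\sum_k\chi_{\delta'}(w_k)$ over $(0,\infty)^M$. A minimizer exists because
$\chi_{\delta'}$ tends to infinity at both ends. The first-order conditions are
$w_k=\delta'/(\sigma^2+\mu_k(w))$, and they imply $w_k\in\mathcal S$. Compare $w$ with the constant profile
equal to a minimizer of $\Phi_{\delta,\psi}$. By (\ref{layer}), for large $M$,
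\[
\frac1M\sum_{k=1}^M\tilde\Phi(w_k)\le G(\delta,\psi)+2\beta .
\]
So some $w_k$ satisfies the left side of (\ref{near}). \fin

\pf{Lemma \ref{L4}}
Take $\delta'$ from Lemma \ref{L3} with $\epsilon/2$, and put $\zeta=\sigma^2(\delta/\delta'-1)/2$. Choose
$\eta$ so small that Lemma \ref{L3} applies and that $\omega=\omega(\eta)$ satisfies
$\omega+2\sqrt\omega\le\min(\zeta,\epsilon/2)$. Take the corresponding $M$ and $w$, and put $T_1=M\eta$.

\emph{Step 1: the initial phase replaces the past.} For $r\ge0$, let $\cG_r$ be generated by
\[
\theta_l+(\eta w_{l+M-r})^{-1/2}N_l\quad\text{and}\quad v_l,\qquad r-M<l\le r .
\]
Let $\cG_r^+$ be generated by those with $l\ge1$. By stationarity,
$\mmse(\theta_l\mid\cG_r)=\mu_{l+M-r}(w)$ for $r-M<l\le r$. For $k\ge1$ the Markov property gives
\[
\mmse(\theta_k\mid\cG_r^+,\xi(0))=\mmse(\theta_k\mid\cG_r,\xi(0))\le\mmse(\theta_k\mid\cG_r).
\]
Observing $\xi(0)+\tau N_*$ is equivalent to observing a Brownian motion with drift $\xi(0)$ up to time
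$\tau^{-2}$. By martingale convergence, there is therefore $\tau>0$ such that
\begin{equation}\label{seed}
\mmse(\theta_k\mid\cG_r^+,\ \xi(0)+\tau N_*)\le\mmse(\theta_k\mid\cG_r)+\zeta
\end{equation}
for the finitely many pairs with $r<M$ and $1\le k\le r+1$. For $r\ge M$ we have $\cG_r^+=\cG_r$, and
(\ref{seed}) is trivial. Put $\bar\delta_0=(\sigma^2+1)/\tau^2$. This does not depend on $T$.

\emph{Step 2: the window moves.} We have $e_k^1\le e_k^0\le1$ for every block. Less noise gives smaller errors,
so by induction $e_k^r$ is nonincreasing in $r$. In particular the noise in $\bar u_*^{r+1}$ has variance at most
$\tau^2$. Put $s_k^r=\delta/(\sigma^2+e_k^r)$, so that the noise in $\bar u_k^{r+1}$ has variance
$1/(\eta s_k^r)$. We claim that, for $0\le r\le L$,
\begin{equation}\label{slide}
s_k^r\ge w_{k+M-r}\qquad\text{whenever }\max(1,r-M+1)\le k\le r .
\end{equation}
For $r=0$ there is nothing to prove. Suppose that (\ref{slide}) holds for some $r<L$. Then the data on the left of
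(\ref{seed}) can be produced from $(\bar u^{r+1},v)$ by adding independent noise.

Let $\max(1,r-M+2)\le k\le r+1$. The last term of (\ref{split}) is at most $\omega$. Also
$\E(\theta_k-\theta_{k-1})^2\le\omega$, so the errors for $\theta_k$ and $\theta_{k-1}$ given the same data
differ by at most $2\sqrt\omega$. With $\mu=\mu_{k-1+M-r}(w)$, we obtain
\[
e_k^{r+1}\le\omega+\zeta+\mmse(\theta_k\mid\cG_r)
\le\omega+\zeta+2\sqrt\omega+\mmse(\theta_{k-1}\mid\cG_r)\le\mu+2\zeta .
\]
By the choice of $\zeta$,
\[
s_k^{r+1}\ge\frac\delta{\sigma^2+\mu+2\zeta}\ge\frac{\delta'}{\sigma^2+\mu}=w_{k+M-(r+1)} .
\]
This proves (\ref{slide}).

\emph{Step 3.} If $0<t\le T-T_1$, then $t\in B_k$ with $1\le k\le L-M+1$. As $r$ runs from $k$ to $k+M-1$, the index
$k+M-r$ takes all the values $1,\dots,M$. By monotonicity in $r$, $s_k^L\ge\max_lw_l$. Hence
$e_k^L\le\cE(\delta,\psi)+\epsilon/2$. Since $p^{-1}\E\|\bphi(t)-\bth_k\|^2\le\omega$ on $B_k$, Lemma \ref{L2}
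bounds the limiting error, uniformly on $B_k$, by $e_k^L+2\sqrt\omega+\omega$. \fin

\pf{Lemma \ref{L5}}
We prove that, for $s\ge1$,
\begin{equation}\label{two}
\int_0^sm\le d\log s+C,\qquad s\,m(s)\ge d-Cs^{-1/8}.
\end{equation}
Then $\int_0^sm-d\log s-8Cs^{-1/8}$ is nondecreasing and bounded above, which proves the lemma.

\emph{Step 1: the upper bound.} On $[k/s,(k+1)/s)$, let $\bar\xi(t)$ be $\xi(k/s)$ rounded toward zero to a
multiple of $s^{-1/2}$. A Poisson time falls in this interval with probability at most $1/s$, so
$\E(\xi(t)-\bar\xi(t))^2\le5/s$. By (F1), on the window $[0,T]$,
\[
2I(\xi;U^s)\le2\,{\rm Ent}(\bar\xi)+2I(\xi;U^s\mid\bar\xi)\le2\,{\rm Ent}(\bar\xi)+5T,
\]
where ${\rm Ent}$ is the Shannon entropy.

To describe the next value of $\bar\xi$, first say whether $\xi(k/s)$ equals $\xi((k-1)/s)$, differs from it and
is zero, or differs from it and is nonzero. The last two cases have total probability at most $b/s$, so this has
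entropy at most $(b/s)\log(2es/b)$. The third case has probability at most $\rho/s$ and leaves at most
$2\sqrt s+1$ choices. Thus $\limsup_T2\,{\rm Ent}(\bar\xi)/T\le(2b+\rho)\log s+C$. By (F1) and (F2),
$2I(\xi;U^s)/T\to\int_0^sm$.

\emph{Step 2: one break.} Let $\tau$ be uniform on $[0,x]$, and observe $1_{\{t\ge\tau\}}dt+dW$ on $[0,x]$. Let
$P_t$ be the posterior probability of $\{\tau\le t\}$, and put $\Lambda(x)=\int_0^x\E[P_t(1-P_t)]\,dt$. Let
$J_t=\int_0^te^{W_u-u/2}du$, and let $J'$ be an independent copy of $J$.

Under the law with $\tau=t$, the likelihood ratios integrated over $\tau<t$ and over $\tau>t$ are distributed as
$J_t$ and $J'_{x-t}$. The marginal law of the data has density $(J_t+J'_{x-t})/x$ with respect to that law, and
$P_t=J_t/(J_t+J'_{x-t})$. With $\mathcal H(y,z)=yz/(y+z)$, it follows that
\[
\Lambda(x)=\frac1x\int_0^x\E\,\mathcal H(J_t,J'_{x-t})\,dt .
\]
By the identity of \citet{Dufresne}, $2/J_\infty$ is a standard exponential variable. Hence
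$\mathcal H_\infty=\mathcal H(J_\infty,J'_\infty)$ has the law of $2/\Gamma$, where $\Gamma$ has density
$ye^{-y}$. In particular $\E\mathcal H_\infty=2$ and $\E\mathcal H_\infty^{3/2}<\infty$.

The function $\mathcal H$ is nondecreasing and $1$-Lipschitz in each variable. Put
$\varrho=(J_\infty-J_t)+(J'_\infty-J'_{x-t})$. The variable $J_\infty-J_t$ is $e^{W_t-t/2}$ times an independent
copy of $J_\infty$, so its moment of order $3/4$ is $Ce^{-3t/32}$. By H\"older's inequality,
\[
2-\E\,\mathcal H(J_t,J'_{x-t})\le\E\sqrt{\mathcal H_\infty\varrho}
\le(\E\mathcal H_\infty^{3/2})^{1/3}(\E\varrho^{3/4})^{2/3}\le Ce^{-\min(t,x-t)/16}.
\]
Thus $\Lambda(x)\ge2-C/x$. Since $\Lambda\ge0$, also $\Lambda(x)\ge2-Cx^{-1/4}$ for all $x>0$.

\emph{Step 3: the lower bound.} Let $\Delta=s^{-1/2}$. By stationarity,
$m(s)=\Delta^{-1}\int_0^\Delta\mmse(\xi(t)\mid U^s)\,dt$. Revealing more information can only lower this quantity.
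Reveal the number of Poisson times in $(0,\Delta]$.

There is exactly one with probability $\Delta e^{-\Delta}$. In that case reveal the path outside $(0,\Delta)$, and
hence the jump $\kappa=\xi(\Delta)-\xi(0)$. If $\kappa\ne0$, multiplying time by $s\kappa^2$ gives the problem of
Step 2, and the integrated error is $\Lambda(s\kappa^2\Delta)/s$. We have $\Pp(\kappa\ne0)=b$. Since $\pi$ is
bounded, $\E[|\kappa|^{-1/2};\kappa\ne0]<\infty$. So this case contributes at least $2b-Cs^{-1/8}$ to $s\,m(s)$.

There is none with probability $e^{-\Delta}$. In that case reveal all Poisson times, all draws except the current
one, and whether the current one is zero. The current interval has length $\Delta+\Gamma$ in law. If the draw is
nonzero, the van Trees inequality \citep{Gill} bounds the error from below by
$(\mathcal J+s(\Delta+\Gamma))^{-1}$. Now $\E\Gamma^{-1}=1$, $\E\Gamma^{-3/2}<\infty$, and
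$\Gamma^{-1}-(\Gamma+y)^{-1}\le\sqrt y\,\Gamma^{-3/2}$ for $y>0$. So this case contributes at least
$\rho-Cs^{-1/4}$ to $s\,m(s)$. Adding the two cases gives (\ref{two}). \fin

\pf{Lemma \ref{L6}}
Let $s_0=\frac12\log(1/\rho)$. Given the Poisson times and the other draws, $U^{s_0}$ is equivalent to
$y=\sqrt\lambda\,\xi(0)+N$, with $\lambda=s_0\Gamma$ and $\Gamma$ as above. The density of $y$ is at least $1-\rho$
times the standard normal density. Hence, given $\lambda$, the second moment of the posterior mean is at most
\[
\frac{\rho^2}{1-\rho}\iint xx'e^{\lambda xx'}\pi(x)\pi(x')\,dx\,dx'\le\frac{\rho^2e^\lambda}{1-\rho}.
\]
Keeping only the event $\Gamma\le1$, we get, for a suitable $c$ and all small $\rho$,
\[
m(s_0)\ge\Pp(\Gamma\le1)\Big(\rho\int x^2\pi(x)\,dx-\frac{\rho^{3/2}}{1-\rho}\Big)\ge2c\rho .
\]
We have $e_k^0\ge m(s_0)$. If $e_k^r\ge m(s_0)$ for all $k$, then $\delta/(\sigma^2+e_k^r)\le s_0$. So $\bar u^{r+1}$
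can be produced from $U^{s_0}$ by adding noise, and $e_k^{r+1}\ge m(s_0)$ for all $k$. \fin

\subsection{Proofs of theorems}

\pf{Theorem \ref{T1}}
Apply Lemma \ref{L4} with $\psi=0$ and $\epsilon/3$. The interval $(T-T_1,T]$ adds at most $4T_1/T$ to the risk, which
is below $\epsilon/3$ for large $T$.

Given a large integer $B$, replace each $f_k^r$ by a table: a function with rational values in $[-1,1]$ that is
constant on the cells of a finite rational grid in $[-B,B]^{L+1}$, is within $1/B$ of $f_k^r$ on this cube, and is
zero outside. Replace $c_k^r$ and $\delta_k^{-1}$ by rationals within $1/B$. On the event used for (\ref{stab}), all
iterates of the modified algorithm have norm at most $C\sqrt p$, with $C$ independent of $B$. So at most $Cp/B^2$
rows lie outside the cube, and using a table changes one step by at most $C\sqrt p/B$. Since the exact $f^r$ are
Lipschitz, the induction giving (\ref{stab}) shows that the output changes by at most $C\sqrt p/B$. For large $B$
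this adds at most $\epsilon/3$ to the limiting risk.

There are $L$ iterations. Each needs one product by every $A_k$ and $A_k'$, and $O(p)$ look-ups in tables that do not
depend on $p$. \fin

\pf{Corollary \ref{C1}}
A tabulated algorithm is described by a finite binary string that lists its step, its tables and its coefficients.
Set aside the observations whose index $i\ge1$ is a multiple of $[\sqrt n]$. On the others, run every algorithm whose
description has length at most $\log_2\log_2p$. There are $O(\log p)$ of them, and the total cost is
$np(\log p)^{O(1)}$. Return the output $\tilde\bphi$ with the least mean of
$(Y_i-p^{-1/2}\bX_i'\tilde\bphi(t_i))^2$ over the reserved observations.

Subtract from this criterion the mean of the $\varepsilon_i^2$, which is common to all candidates. Given $\bphi$ and
the other observations, the difference has variance $O(n^{-1/2})$. Its expectation is the mean of
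$p^{-1}\|\tilde\bphi(t_i)-\bphi(t_i)\|^2$ over the reserved times. Let $\bar t$ be the reserved time nearest to $t$.
Every candidate is bounded and has $O(\log p)$ steps, so this mean differs from the integrated loss by at most
\[
O(n^{-1/2}\log p)+\frac4T\int_0^Tp^{-1/2}\|\bphi(t)-\bphi(\bar t)\|\,dt,
\]
which tends to zero in mean. By Chebyshev's inequality and a union bound, the loss of the selected candidate exceeds
the least loss by $o_{\Pp}(1)$, and all losses are bounded. For large $p$ the list contains the algorithm of
Theorem \ref{T1}. Its analysis is unchanged by the removal of $o(p)$ observations. \fin

\pf{Theorem \ref{T2}}
The risk $R_g^*$ is nonincreasing in $\delta_0$. So it suffices to prove the bound when $p\to\infty$, then
$T\to\infty$, and then $\delta_0\to\infty$. Write $\overline{\lim}$ and $\underline{\lim}$ for the iterated upper and
lower limits in this order, and put $\bar I=2I/(pT)$.

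\emph{Step 1: $\overline{\lim}\,\bar I(\bphi;\cD)\le G(\delta,0)$.} Split the observations with $i\ge1$ into groups
$\cD_1,\dots,\cD_q$ according to $i$ modulo $q$, and let $\cD_0$ be the initial phase. Let $\hat\bphi$ be any estimator
based on $\cD_0,\dots,\cD_k$. Entropy is subadditive, and the normal law maximizes it for a given second moment.
Applied to the residuals $Y_i-p^{-1/2}\bX_i'\hat\bphi(t_i)$ of the next group, this gives
\[
2I(\bphi;\cD_{k+1}\mid\cD_0,\dots,\cD_k)\le
\sum_{i\in\cD_{k+1}}\log\Big(1+\frac{\E\|\hat\bphi(t_i)-\bphi(t_i)\|^2}{p\sigma^2}\Big).
\]
The same bound with the zero estimator shows that $\cD_0$ and $\cD_1$ contribute at most
$(\delta_0/T+\delta/q+o(1))\log(1+\sigma^{-2})$ to $\bar I$. For $k\ge1$, use Lemma \ref{L4} with sampling rate
$k\delta/q$. The times beyond $T-T_1$ contribute $O(1/T)$. By the chain rule,
\[
\overline{\lim}\,\bar I(\bphi;\cD)\le\frac\delta q\log(1+\sigma^{-2})
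+\frac\delta q\sum_{k=1}^{q-1}\log\Big(1+\frac{\cE(k\delta/q,0)}{\sigma^2}\Big).
\]
Let $q\to\infty$ and apply Lemma \ref{L1}(ii).

\emph{Step 2: $\underline{\lim}\,\bar I(\bphi;\cD\mid\bV)\ge G(\delta,\psi)$, where $\bV=(V_j)_j$ is side information
$\psi$.} Let $\bU^h$ collect independent observations of type $U^h$ of all the $\phi_j$ on $[0,T]$. The chain rule gives
\[
I(\bphi;\cD\mid\bV)\ge I(\bphi;\bU^H\mid\bV)-I(\bphi;\bU^H\mid\bV,\cD).
\]
By (F1) and (F2), $\bar I(\bphi;\bU^H\mid\bV)\ge\int_0^Hm_\psi(h)\,dh$. By (F1) again,
$\bar I(\bphi;\bU^H\mid\bV,\cD)$ is the integral over $h\in[0,H]$ of the Bayes risk with side information $\psi_h$.
This risk is at most $1$ and monotone in $h$. By Lemma \ref{L4}, its iterated upper limit is at most
$\cE(\delta,\psi_h)$. Fatou's lemma now gives
\[
\underline{\lim}\,\bar I(\bphi;\cD\mid\bV)\ge\int_0^H\big(m_\psi(h)-\cE(\delta,\psi_h)\big)\,dh .
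\]
Let $H\to\infty$ and apply Lemma \ref{L1}(iii).

\emph{Step 3.} Take $\psi=\sqrt a\,g$ with $a>0$, and let $s_a$ minimize $\Phi_{\delta,\psi}$. By (F1) and the chain rule,
\[
aR_g^*\ge\bar I(\bphi;\bV\mid\cD)=\bar I(\bphi;\bV)+\bar I(\bphi;\cD\mid\bV)-\bar I(\bphi;\cD).
\]
The first term on the right equals $2I(\xi;V)/T$, with $V$ observed on $[0,T]$. By (F1) and (F2) it has a limit $\iota$.
Expanding $I(\xi;V,U^s)$ in the two possible orders and using the same two facts, we get
\[
\iota+\int_0^sm_\psi=\int_0^sm+\int_0^am^g(s,a')\,da' .
\]
Take $s=s_a$. Together with Steps 1 and 2, this yields
\[
a\,\underline{\lim}\,R_g^*\ \ge\ \big(\Phi(s_a)-\min\Phi\big)+a\,m^g(s_a,a).
\]
Both terms on the right are nonnegative and $R_g^*\le1$. Hence $\Phi(s_a)\le\min\Phi+a$, so that
$s_a\le s_++\epsilon$ for small $a\le\epsilon$. For such $a$,
\[
\underline{\lim}\,R_g^*\ge m^g(s_a,a)\ge m^g(s_++\epsilon,\epsilon).
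\]
If $g(x)=x$, the right side is $m(s_++2\epsilon)$, which tends to $m(s_+)$ by Lemma \ref{L1}(i). \fin

\pf{Theorem \ref{T3}}
Let $\sigma\le1$, so that all minimizers of $\Phi$ lie in $[\delta/2,\infty)$. By Lemma \ref{L5}, up to a term free of $s$,
\begin{equation}\label{pot}
\Phi(s)=\sigma^2s-(\delta-d)\log s+\nu(s),
\end{equation}
where $\nu$ does not depend on $\sigma$, is bounded on $[\delta/2,\infty)$ and tends to zero at infinity.

(i) With $x=\sigma^2s$, we minimize $x-(\delta-d)\log x+\nu(x/\sigma^2)$. Since $\nu$ is bounded, the minimizers stay in a
compact subset of $(0,\infty)$ as $\sigma\to0$. On this set the last term tends to zero uniformly. Hence
$\sigma^2s_\pm\to\delta-d$, and by Lemma \ref{L1}(i),
\[
\frac{m(s_\pm)}{\sigma^2}=\frac\delta{\sigma^2s_\pm}-1\longrightarrow\frac d{\delta-d}.
\]
The two risk bounds follow from Theorems \ref{T1} and \ref{T2}. A wrong selection at $(j,t)$ requires
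$|\hat\phi_j(t)-\phi_j(t)|\ge\sqrt\sigma$ or $0<|\phi_j(t)|\le2\sqrt\sigma$. Therefore
$S(\hat a)\le R(\hat\bphi)/\sigma+4\sqrt\sigma\,\sup\pi$, and its upper limit is below $\epsilon$ for small $\sigma$.

(ii) The right side of (\ref{pot}) is at least $(d-\delta)\log s-C$, and it is at most $C$ at $s=\delta$. So
$s_+\le\bar s$ for some $\bar s$ that does not depend on $\sigma\le1$. By (\ref{two}) and monotonicity, $m(\bar s)>0$.
Theorem \ref{T2} gives the first bound.

For the second, take $g(x)=1_{\{x\ne0\}}$. The selection error is a mean square error for $g(\phi_j(t))$, so
$S(\hat a)\ge R_g^*$. By Theorem \ref{T2} it suffices to show that $m^g(\bar s+1,1)>0$. Reveal $\xi$ outside $(-1,1)$.
Since $0<\rho<1$, the event $\xi(-1)=\xi(1)=0$ has positive probability, and on it the conditional probability of
$\xi(0)\ne0$ lies strictly between $0$ and $1$. For every path, the law of $(U^{\bar s+1},V)$ on $[-1,1]$ is equivalent
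to Wiener measure. So the posterior probability also lies strictly between $0$ and $1$ on this event, and the error is
positive. \fin

\end{document}
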